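# When Configuring a Continuous Environment Speeds Up Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Configurable Markov Decision Process (Conf-MDP), the learner tunes some parameters of the environment together with its policy. Experiments suggest that this larger search can be faster than learning the policy alone. We prove that it can, in the minimax sense, and determine by how much. We consider finite-horizon problems with unknown dynamics, finitely many actions, states in dimension $d\ge2$, and $q$ parameters. We assume Lipschitz optimal action values, transitions that are Lipschitz and returns that are semiconvex in the parameters, and an interior optimal configuration. Up to logarithmic factors, reaching average regret $\epsilon$ takes $\epsilon^{-(d+2)}$ episodes in a fixed configuration. We show that it takes $\epsilon^{-(d+2)-q/2}$ episodes when the configuration is learned too. Suppose in addition that the parameters are *responsive*: every near-tie between actions can be overturned by a proportionally small change of some parameter. Then the first rate is unchanged, but the second drops to $\epsilon^{-(d+2)/2-q/2}$. With responsive parameters, joint learning therefore has a better minimax exponent than policy learning exactly when $q<d+2$. The cause is that responsiveness forces a margin condition at interior optimal configurations, even though other configurations may satisfy none.

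## 1. Introduction

Reinforcement Learning (RL) usually takes the environment as given. Many systems, however, come with settings that can be chosen before the agent acts, such as the strength of an actuator or the angle of a wing. *Configurable Markov Decision Processes* (Conf-MDPs, Metelli et al., 2018) describe this situation: a supervisor selects a configuration, an agent selects a policy, and both want the largest return. Metelli et al. (2019) brought the framework to continuous spaces and unknown dynamics with the REMPS algorithm. They analyzed one step of it and left finite-time guarantees open. In a car racing task, they also reported that configuring the environment made learning faster, besides improving the final performance.

This observation is puzzling. The joint problem has more unknowns and a stronger benchmark, so one expects it to need more data, a concern also raised in the co-design literature (Newatia et al., 2026). Yet a similar acceleration has been seen in evolved robot bodies (Gupta et al., 2021). The available theory gives performance improvement bounds (Metelli, 2024), gradient formulas (Srivastava, 2026), and regret bounds for a supervisor that faces a best-responding agent and finitely many configurations (Ramponi et al., 2021). We know of no minimax rate for the joint problem in continuous state spaces, and of no proof that it can be the easier problem.

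In this paper, we give both, for finite-horizon Conf-MDPs with finitely many actions that are *regular*: Lipschitz, semiconvex in the configuration, and with an interior optimum. The idea is that *a configuration in which the policy is hard to learn cannot be optimal*. Learning is slow when the agent often meets states where two actions have almost the same value. Suppose that a small change of configuration can overturn such ties, a property we call *responsiveness*. An agent that adapts to the change then gains at first order, while the curvature of the return costs only at second order. So frequent ties are incompatible with optimality. As a result, the part of the sample complexity due to the policy is replaced by its square root (Table 1).

*Table 1.* Worst-case number of episodes needed for average regret $\epsilon$, with state dimension $d\ge2$ and $q$ parameters. Every entry is tight up to logarithmic factors, for the class constants specified in Theorem 5.1.

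| Class of Conf-MDPs | Policy only (fixed configuration) | Policy and configuration |
|---|---|---|
| Regular | $\epsilon^{-(d+2)}$ | $\epsilon^{-(d+2)}\cdot\epsilon^{-q/2}$ |
| Regular and responsive | $\epsilon^{-(d+2)}$ | $\epsilon^{-(d+2)/2}\cdot\epsilon^{-q/2}$ |

The rate $\epsilon^{-(d+2)}$ is the known one for Lipschitz contextual bandits and MDPs (Slivkins, 2014; Song & Sun, 2019; Sinclair et al., 2019). Faster rates are known when one *assumes* that near-ties are rare, which is called a margin condition (Audibert & Tsybakov, 2007; Farahmand, 2011; Perchet & Rigollet, 2013; Hu et al., 2021; Wang et al., 2026). Here the margin condition is derived from optimality. The qualitative fact that a maximum of smooth functions has no kink at an interior maximizer is familiar from envelope theorems (Milgrom & Segal, 2002; Clausen & Strub, 2020) and from the instability of degenerate molecules (Jahn & Teller, 1937). We need a quantitative version that holds at all small scales and for nearly optimal pairs. In a related spirit, Bousquet & Zhivotovskiy (2021) obtain fast classification rates without a margin assumption by allowing abstention.

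The contribution consists of a structural theorem, an algorithm, and matching lower bounds. Section 2 fixes the notation. Section 3 describes the algorithm. Section 4 derives the margin condition and the regret guarantees. Section 5 gives the lower bounds, and Section 6 discusses the scope of the results. All proofs are in Appendix A.

## 2. Preliminaries

An episodic Conf-MDP has a horizon $H$, a state space $\mathcal S=[0,1]^d$, an action space $\mathcal A=\{1,\dots,|\mathcal A|\}$ with $|\mathcal A|\ge2$, a configuration space $\Omega=[0,1]^q$ with $q\ge1$, and an initial distribution $\mu$. In configuration $\omega$, playing $a$ in state $s$ at step $h$ produces a reward in $[0,1/H]$ and a next state, drawn from an unknown measurable kernel. We write $p_{h,\omega}(\cdot|s,a)$ for the law of the next state and $|\cdot|$ for the Euclidean norm on $\Omega$.

Policies are Markov, possibly randomized and step-dependent, and otherwise unrestricted. Let $J_{\pi,\omega}\in[0,1]$ be the expected return, $J^*_\omega=\max_\pi J_{\pi,\omega}$, and $J^*=\sup_\omega J^*_\omega$. With $Q^*_{h,\omega}$ and $V^*_{h,\omega}$ the optimal value functions, the *disadvantage* of an action is

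$$D_{h,\omega}(s,a)=V^*_{h,\omega}(s)-Q^*_{h,\omega}(s,a).$$

The *gap* $g_{h,\omega}(s)$ is the second smallest of the numbers $D_{h,\omega}(s,a)$, $a\in\mathcal A$, counted with multiplicity. Telescoping the Bellman equation gives

$$J^*_\omega-J_{\pi,\omega}=\sum_{h=1}^H\mathbb E_{\pi,\omega}\big[D_{h,\omega}(S_h,A_h)\big].\tag{1}$$

In episode $k=1,\dots,T$, the learner picks $\omega_k$ before the initial state is drawn. It then acts for $H$ steps in that configuration and collects total reward $R_k$. Its regret is

$$\mathrm{Reg}(T)=TJ^*-\mathbb E\sum_{k=1}^TR_k.$$

A learner confined to one configuration $\omega_0$ is measured against the weaker benchmark $J^*_{\omega_0}$, and we denote its regret by $\mathrm{Reg}_{\omega_0}(T)$.

## 3. Certified Configuration Search

*Certified Configuration Search* (CCS) has two components. The agent learns a policy in each candidate configuration and reports a certificate for its large errors (Section 3.1). The supervisor chooses among the configurations using only returns and certificates (Section 3.2).

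The inputs are $T$, a Lipschitz constant $L$, an integer $N$, and a resolution $\zeta$ with $1/\zeta$ an integer. The candidates are the set $\mathcal G$ of centers of the $K=N^q$ cubes of side $1/N$ that tile $\Omega$. The state space is partitioned into cubes of side $\zeta$. A *cell* is a triple $c=(\omega,h,B)$, where $\omega\in\mathcal G$ and $B$ is a state cube. For $n\ge1$, we set

$$\iota=\log\big(4KH\zeta^{-d}|\mathcal A|T^2\big),\qquad \alpha_n=\frac{H+1}{H+n},\qquad \beta_n=2\sqrt{H^3\iota/n}.$$

### 3.1. Policy Learning

This component is the adaptive multi-step bootstrap of Xu et al. (2021), adapted to a partition. Each cell has a set $\mathcal A(c)$ of active actions, initially $\mathcal A$. The cell is *open* while $|\mathcal A(c)|\ge2$. Each pair $(c,a)$ has a counter $n$ and two running averages $Q^\pm(c,a)$, all initially zero. Its confidence interval $[\underline Q,\overline Q]$ is $[0,1]$ if $n=0$. Otherwise,

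$$\underline Q=\mathrm{clip}_{[0,1]}(Q^--\beta_n-L\zeta),\qquad \overline Q=\mathrm{clip}_{[0,1]}(Q^++\beta_n+L\zeta).$$

Taking maxima over $a\in\mathcal A(c)$, define

$$V^+(c)=\max_a\overline Q(c,a),\qquad V^-(c)=\max_a\underline Q(c,a),\qquad w(c)=\max_a\big(\overline Q-\underline Q\big)(c,a).$$

In cell $c$, the agent plays the first active action that attains the width $w(c)$.

Updates take place at the end of the episode. Let $c_1,\dots,c_H$ be the visited cells. For each $h$ with $c_h$ open, let $h'$ be the next step with an open cell. If there is none, put $h'=H+1$ and $V^\pm(c_{H+1})=0$. Increment the counter $n$ of $(c_h,a_h)$ and set

$$Q^\pm(c_h,a_h)\leftarrow(1-\alpha_n)Q^\pm(c_h,a_h)+\alpha_n\Big(\sum_{l=h}^{h'-1}r_l+V^\pm(c_{h'})\Big).\tag{2}$$

Here, openness and $V^\pm$ refer to the start of the episode. Then, with the updated values, delete from $\mathcal A(c_h)$ every $a$ such that $\overline Q(c_h,a)<V^-(c_h)$. We always have $\underline Q\le\overline Q$, so an action attaining $V^-$ survives, and the intervals of the active actions intersect pairwise.

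### 3.2. Configuration Selection

The *certificate* and the *score* of episode $k$ are

$$Z_k=\sum_{h:\ c_h\text{ open}}\big(w(c_h)-11HL\zeta\big)_+,\qquad Y_k=R_k+8Z_k\in[0,9H],$$

again with the values held at the start of the episode. Like the policy certificates of Dann et al. (2019), $Z_k$ is computed from confidence widths. It deliberately ignores errors of order $\zeta$. Under responsiveness, these will cost only $O(\zeta^2)$ near the optimal configuration.

After its $n$-th use, a configuration receives the upper confidence value "mean score $+\,9H\sqrt{\iota/n}$", as in UCB (Auer et al., 2002). Its index $U(\omega)$ is the minimum of $1$ and all the values it has received. Since reconfiguring may be expensive, the supervisor switches only when the current index falls clearly behind.

> **Algorithm 1** Certified Configuration Search
>
> Set $U\equiv1$ and pick any current configuration $\omega\in\mathcal G$.
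>
> **for** $k=1,\dots,T$ **do**
> 1. If $U(\omega)<\max U-T/(kN^2)$, replace $\omega$ by a maximizer of $U$.
> 2. Play one episode in $\omega_k=\omega$ with the policy $\pi_k$ of Section 3.1.
> 3. Compute $Y_k$ and update $U(\omega_k)$.
> 4. Apply (2) and delete dominated actions.
>
> **end for**

## 4. Theoretical Analysis

We first show that optimality produces a margin (Section 4.1). We then count the configurations in which a given state is nearly tied (Section 4.2) and bound the regret (Section 4.3). Fix $L\ge1$, $\sigma\in(0,1]$ and $\rho\in(0,1/8]$. The symbols $C$ and $C'$ denote positive constants that depend only on $d,q,H,|\mathcal A|,L,\sigma,\rho$ and may change between occurrences.

**Assumption 4.1.** *(Regularity) For all values of the arguments:*

- *(a) $|Q^*_{h,\omega}(s,a)-Q^*_{h,\omega}(s',a)|\le L\|s-s'\|_\infty$;*
- *(b) $\mathrm{TV}\big(p_{h,\omega}(\cdot|s,a),p_{h,\omega'}(\cdot|s,a)\big)\le L|\omega-\omega'|$;*
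- *(c) $J_{\pi,\omega+u}+J_{\pi,\omega-u}\ge2J_{\pi,\omega}-L|u|^2$ whenever $\omega\pm u\in\Omega$;*
- *(d) $J^*$ is attained at some $\omega^*\in[2\rho,1-2\rho]^q$.*

Condition (c) is semiconvexity. It holds, for a suitable $L$, if the kernels have two bounded derivatives in $\omega$ in total variation norm. The function $J^*_\omega$ may have many local and global maxima.

**Assumption 4.2.** *(Responsiveness) For every $h,s,\omega$ and every action $a$ with $D_{h,\omega}(s,a)=0$, there is a direction $v\in\{\pm e_1,\dots,\pm e_q\}$ such that*

$$D_{h,\omega+xv}(s,a)\ge\sigma x-g_{h,\omega}(s)\qquad\text{for all }x\in[0,\rho]\text{ with }\omega+xv\in\Omega.$$

The direction may depend on $(h,s,\omega,a)$ and is unknown to the learner. The condition is vacuous where the gap is at least $\sigma\rho$. It holds, for instance, if each difference of two optimal action values is monotone in some parameter with slope at least $\sigma$ in absolute value. It places no limit on the number of ties in a given configuration, as the next example shows.

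**Example 4.1.** Take any MDP whose mean rewards and transitions (in total variation) are Lipschitz in the state. Let $q=1$, $x=\omega-\frac12$ and $c_h=(2|\mathcal A|+1)^{1-h}$. Replace the reward $r$ of action $a$ at step $h$ by

$$\frac r2+\frac1{4H}\Big(1-x^2+\frac{c_h\,x\,a}{4|\mathcal A|}\Big).$$

The result is regular for a suitable $L$, and responsive with $\sigma=c_H/(32H|\mathcal A|)$. At $\omega=\frac12$ it is the original MDP, up to an affine change of the reward.

### 4.1. Performance Bounds

The central fact is that a nearly optimal pair seldom meets a nearly tied state. This result and its corollary do not use Assumption 4.1(a), so they hold on any measurable state space.

**Theorem 4.1.** *(Self-Induced Margin) Suppose that Assumptions 4.1(b), 4.1(c) and 4.2 hold. Let $\omega\in[\rho,1-\rho]^q$, let $\pi$ be any policy, and let $\Delta=J^*-J_{\pi,\omega}$. For every step $h$ and all $t,\tau$ with $0<2t/\sigma\le\tau\le\rho$,*

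$$\mathbb P_{\pi,\omega}\big(g_{h,\omega}(S_h)\le t\big)\le\frac{4q}\sigma\Big(LH\tau+\frac\Delta\tau\Big).$$

*In particular, if $(\pi,\omega)$ is jointly optimal, this probability is at most $8qLHt/\sigma^2$ for all $0<t\le\sigma\rho/2$.*

The last statement is the Tsybakov margin condition with exponent one. It implies that small errors enter the return quadratically.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $\omega\in[\rho,1-\rho]^q$, $t>0$ and $\tau=8qHt/\sigma\le\rho$. Write $D_h=D_{h,\omega}(S_h,A_h)$. Every policy $\pi$ satisfies*

$$J^*-J_{\pi,\omega}\le2(J^*-J^*_\omega)+LH\tau^2+2\sum_{h=1}^H\mathbb E_{\pi,\omega}\big[D_h\mathbf 1\{D_h>t\}\big].$$

For example, let $\pi$ be greedy for an approximate model whose optimal action values are uniformly within $t/2$ of the true ones. In a general MDP it can lose order $t$. At an optimal configuration covered by the corollary, it loses $O(t^2)$.

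### 4.2. Sensitivity to the Configuration

The learner also visits poor configurations, about which Theorem 4.1 says little. The next result limits their total cost.

**Proposition 4.1.** *Under Assumption 4.2, for every $h$ and $s$,*

$$\sum_{\omega\in\mathcal G}\frac1{\max\{1/N,\ g_{h,\omega}(s)\}}\le CN^q\log(2N).$$

Thus each state is nearly tied only in exceptional configurations. This alone would not suffice, because the optimum is not a random point and could be one of the exceptions. Theorem 4.1 rules that out, except on states of small total probability.

### 4.3. Finite-time Analysis

**Theorem 4.2.** *(Regret Bounds) Let $d\ge2$ and $T\ge2$.*

*(i) Under Assumption 4.1, CCS with $N=\lceil T^{1/(2d+q+4)}\rceil$ and $\zeta=N^{-2}$ satisfies*

$$\mathrm{Reg}(T)\le C\,T^{\frac{2d+q+2}{2d+q+4}}\log^2T.$$

*(ii) Under Assumptions 4.1 and 4.2, CCS with $N=\lceil T^{1/(d+q+2)}\rceil$ and $\zeta=N^{-1}$ satisfies*

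$$\mathrm{Reg}(T)\le C\,T^{\frac{d+q}{d+q+2}}\log^2T.$$

*In both cases, with probability at least $1-1/T$, the configuration changes at most $CN^q\log^3T$ times.*

*Proof Sketch.* Consider (ii). By Corollary 4.1, the grid point nearest to $\omega^*$ has expected score at least $J^*-O(N^{-2})$ at every use, even before its policy is learned. The supervisor therefore collects a total score of at least $TJ^*-\widetilde O(TN^{-2}+\sqrt{KT})$. Scores exceed returns by the certificates, whose sum is $\widetilde O(N^{d+q})$ by Proposition 4.1. The choice of $N$ balances these terms. □

CCS needs no simulator, no coverage assumption, and no knowledge of $\sigma$ or $\rho$. When it is run in a single configuration $\omega_0$, the same analysis recovers the known bound $\mathrm{Reg}_{\omega_0}(T)\le CT^{(d+1)/(d+2)}\log T$ (Remark A.1).

## 5. Lower Bounds

The next theorem shows that none of these exponents can be improved. It also shows that responsiveness does not help, in the worst case, a learner that cannot reconfigure.

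**Theorem 5.1.** *(Minimax Lower Bounds) Let $d\ge2$, $L\ge9$, $\sigma\le1/(16H)$ and $\rho\le1/8$. For all sufficiently large $T$:*

*(i) Every learner has, on some regular Conf-MDP,*

$$\mathrm{Reg}(T)\ge C'\,T^{\frac{2d+q+2}{2d+q+4}}/\log T.$$

*(ii) Every learner has, on some regular and responsive Conf-MDP,*

$$\mathrm{Reg}(T)\ge C'\,T^{\frac{d+q}{d+q+2}}/\log^2T.$$

*(iii) For every $\omega_0\in\Omega$, every learner confined to $\omega_0$ has, on some regular and responsive Conf-MDP,*

$$\mathrm{Reg}_{\omega_0}(T)\ge C'\,T^{\frac{d+1}{d+2}}.$$

*These bounds hold even if $\mu$ is known and the reward is a known function of $(h,s,a,s')$ that does not depend on $\omega$.*

Part (iii), and part (ii) for $q=1$, adapt the usual hypercube construction for nonparametric bandits (Rigollet & Zeevi, 2010). The other cases need the costs of policy and configuration to *multiply*. To obtain this, we hide the good configuration by the moment-matching method of Lepski et al. (1999) and Cai & Low (2011). Recognizing a good configuration then takes nearly as long as learning its policy.

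**Corollary 5.1.** *For the constants of Theorem 5.1, consider the class of regular and responsive Conf-MDPs. The minimax regret is $\widetilde\Theta(T^{(d+q)/(d+q+2)})$ for joint learning and $\widetilde\Theta(T^{(d+1)/(d+2)})$ in any fixed configuration. The first exponent is strictly smaller if and only if $q<d+2$.*

Solving $\mathrm{Reg}(T)/T=\epsilon$ for $T$ gives Table 1.

## 6. Discussion and Conclusions

We determined the minimax exponents of regular Conf-MDPs with continuous states and unknown dynamics. Searching over $q$ parameters costs a factor $\epsilon^{-q/2}$. If the parameters are responsive, the search also leads to an environment in which the policy is quadratically cheaper to learn. With fewer than $d+2$ parameters, the gain exceeds the cost.

The comparison is between worst cases over the same class. It does not say that configuring helps on every instance. The results concern CCS rather than REMPS, and they use finite action sets and unrestricted policies. They therefore identify a mechanism for the acceleration reported by Metelli et al. (2019), without literally covering that experiment. The argument needs an interior optimum, and we have not optimized the dependence on $H$, $L$ or $\sigma$.

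One question about smoothness remains. For $q\ge2$, the instances in Theorem 5.1(ii) have uniformly smooth returns, but their kernels have large curvature in $\omega$ on rarely visited states. If the kernels themselves must be uniformly smooth, the upper bound still holds, and for $q=1$ so does the matching lower bound. For $q\ge2$, the acceleration on that smaller class might be even greater.

## A. Proofs and Derivations

### A.1. Proofs of Example 4.1 and Section 4.1

*Verification of Example 4.1.* The term $-x^2$ is common to all states and actions, so it cancels in every disadvantage and can be ignored when checking responsiveness. Increase $x$ by $u>0$. The return from step $h+1$ onward changes, for every policy, by an amount between $0$ and

$$\frac u{16H}\sum_{l>h}c_l\le\frac{uc_h}{32H|\mathcal A|}.$$

The same therefore holds for the optimal value. For $a>a'$, the difference of immediate rewards grows by at least $uc_h/(16H|\mathcal A|)$. Hence $Q^*_{h,\omega}(s,a)-Q^*_{h,\omega}(s,a')$ grows by at least $\sigma u$. Moving in the direction that favors the runner-up action gives Assumption 4.2.

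Condition (a) follows from the Bellman equation. The transitions do not depend on $\omega$, which gives (b). Each return is an affine function of $x$ minus $x^2/4$, which gives (c). For $|x|>1/4$, every reward is smaller than at $x=0$, which gives (d). □

*Proof of Theorem 4.1.* Let $\pi^*$ be a deterministic policy that is greedy for $Q^*_{\cdot,\omega}$. Let $\pi^0$ follow $\pi$ before step $h$ and $\pi^*$ from step $h$ on. Then $J_{\pi^0,\omega}\ge J_{\pi,\omega}$.

For each of the $2q$ directions $v$, we have $\omega+\tau v\in\Omega$. Define

$$E_v=\big\{s:\ D_{h,\omega+\tau v}(s,\pi^*_h(s))\ge\sigma\tau/2\big\}.$$

Since $t\le\sigma\tau/2$, Assumption 4.2 shows that these sets cover $\{s:g_{h,\omega}(s)\le t\}$.

Let $\pi^v$ follow $\pi$ before step $h$ and act optimally for $\omega+\tau v$ afterwards. Apply (1) to $\pi^v$ and to $\pi^0$ in configuration $\omega+\tau v$. The terms before step $h$ agree. The later terms vanish for $\pi^v$ and are nonnegative for $\pi^0$. Thus

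$$J^*\ge J_{\pi^v,\omega+\tau v}\ge J_{\pi^0,\omega+\tau v}+\frac{\sigma\tau}2\,\mathbb P_{\pi,\omega+\tau v}(S_h\in E_v).$$

By Assumption 4.1(b) and a step-by-step coupling, the last probability is at least $\mathbb P_{\pi,\omega}(S_h\in E_v)-LH\tau$.

Let $P$ be the probability to be bounded. Sum over $v$ and apply Assumption 4.1(c) to $\pi^0$ along each axis:

$$2qJ^*\ge2qJ_{\pi,\omega}-qL\tau^2+\frac{\sigma\tau}2\,(P-2qLH\tau).$$

Rearranging gives

$$P\le2qLH\tau+\frac{2qL\tau}\sigma+\frac{4q\Delta}{\sigma\tau}.$$

The first claim follows from $\sigma\le1\le H$. For the second, take $\Delta=0$ and $\tau=2t/\sigma$. □

*Proof of Corollary 4.1.* If $0<D_h\le t$, then $g_{h,\omega}(S_h)\le t$. Hence

$$D_h\le D_h\mathbf 1\{D_h>t\}+t\,\mathbf 1\{g_{h,\omega}(S_h)\le t\}.$$

Use (1), Theorem 4.1 and the identity $4qHt/\sigma=\tau/2$. With $\Delta=J^*-J_{\pi,\omega}$, we obtain

$$\Delta\le J^*-J^*_\omega+\sum_h\mathbb E_{\pi,\omega}\big[D_h\mathbf 1\{D_h>t\}\big]+\frac{LH\tau^2}2+\frac\Delta2.$$

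Subtract $\Delta/2$ and multiply by two. □

### A.2. Proofs of Section 4.2

*Proof of Proposition 4.1.* Fix $u\ge1/N$. Label each $\omega\in\mathcal G$ such that $g_{h,\omega}(s)\le u$ with an optimal action $a$ and a direction $v$ given by Assumption 4.2. Suppose that $\omega$ and $\omega+xv$ have the same label $(a,v)$, with $0<x\le\rho$. Then

$$0=D_{h,\omega+xv}(s,a)\ge\sigma x-u,$$

so $x\le u/\sigma$.

Cut each of the $N^{q-1}$ grid lines parallel to $v$ into $\lceil1/\rho\rceil$ segments of length at most $\rho$. Each segment contains at most $Nu/\sigma+1\le2Nu/\sigma$ points with label $(a,v)$. There are $2q|\mathcal A|$ labels, so

$$\#\{\omega\in\mathcal G:g_{h,\omega}(s)\le u\}\le CN^qu.$$

Group the configurations by the smallest $j\ge0$ such that the gap is at most $2^j/N$. There are at most $1+\lceil\log_2N\rceil$ groups, and each contributes at most $2CN^q$ to the sum. □

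### A.3. Proofs of Section 4.3

Put $\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$ and $\chi=1+1/H$. We use the following facts, valid for $n,i\ge1$ (Jin et al., 2018, Section 4 and Lemma 4.1):

$$\sum_{i=1}^n\alpha_n^i=1,\qquad\sum_{i=1}^n(\alpha_n^i)^2\le\frac{2H}n,\qquad\sum_{n\ge i}\alpha_n^i=\chi.\tag{3}$$

#### A.3.1. Confidence intervals

Call an episode *valid* if the following holds at its start, for every cell $c=(\omega,h,B)$ and every $s\in B$: each $Q^*_{h,\omega}(s,a)$ lies in the interval of $(c,a)$, and every action that is optimal at $s$ is active. Validity is determined by the past.

**Lemma A.1.** *Under Assumption 4.1(a), with probability at least $1-1/(2T)$, all episodes are valid. In a valid episode, for every $c=(\omega,h,B)$ and $s\in B$:*

- *if $c$ is not open, its active action is optimal at $s$;*
- *if $c$ is open, then $D_{h,\omega}(s,a)\le2w(c)$ for all active $a$, and $g_{h,\omega}(s)\le2w(c)$.*

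*Proof.* In a valid episode, an optimal action is active, which proves the first item. Its interval meets that of any other active action, and both have length at most $w(c)$. This bounds the disadvantage of every active action. An open cell has two active actions, so it also bounds the gap. Validity further gives $V^-(c)\le V^*_{h,\omega}(s)\le V^+(c)$.

Now fix $(c,a)$. In the episode of its $i$-th update, put

$$X_i=\sum_{l=h}^{h'-1}\Big(r_l+V^*_{l+1,\omega}(s_{l+1})-Q^*_{l,\omega}(s_l,a_l)\Big),$$

and put $X_i=0$ if that update never occurs. Each summand lies in $[-1,1]$ and has mean zero given the history up to $(s_l,a_l)$. That history determines whether $l<h'$. Hence the $X_i$ are martingale differences bounded by $H$, whether or not the episodes are valid.

By Azuma's inequality and (3), $|\sum_{i\le n}\alpha_n^iX_i|\le\beta_n$ except with probability $2e^{-\iota}$. A union bound over $c$, $a$ and $n\le T$ leaves failure probability at most $1/(2T)$.

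On this event, we argue by induction. The first episode is valid. If all episodes so far were valid, the actions taken strictly between $h$ and $h'$ were optimal. The sum defining $X_i$ then telescopes:

$$\sum_{l=h}^{h'-1}r_l+V^*_{h',\omega}(s_{h'})=Q^*_{h,\omega}(s_h,a)+X_i.$$

After $n\ge1$ updates, $Q^\pm(c,a)$ is the average of the targets in (2) with weights $\alpha_n^i$. Using $V^-\le V^*\le V^+$ and Assumption 4.1(a), we get, for all $s\in B$,

$$Q^-(c,a)-\beta_n-L\zeta\le Q^*_{h,\omega}(s,a)\le Q^+(c,a)+\beta_n+L\zeta.$$

So the updated intervals are correct. An action that is optimal at $s$ has $\overline Q(c,a)\ge V^*_{h,\omega}(s)\ge V^-(c)$ and is not deleted. □

Set $t=44HL\zeta$. In a valid episode, $D_h>t$ forces $c_h$ to be open with $w(c_h)>22HL\zeta$. In that case $D_h\le2w(c_h)\le4(w(c_h)-11HL\zeta)$. Consequently, along every trajectory of a valid episode,

$$\sum_hD_h\mathbf 1\{D_h>t\}\le4Z_k.\tag{4}$$

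#### A.3.2. Sum of the certificates

For $c=(\omega,h,B)$, let $g(c)$ be the gap $g_{h,\omega}$ at the center of $B$. The next proof uses the clipping idea of Simchowitz & Jamieson (2019) and Xu et al. (2021).

**Lemma A.2.** *If all episodes are valid, then*

$$\sum_{k=1}^TZ_k\le C\iota\sum_c\frac1{\max\{\zeta,g(c)\}}.$$

*Proof.* Consider a visit at step $h$ to an open cell $c$ of width $w$, where the chosen action has had $n$ updates. Let $w_i'$ be the width at the next open step in the episode of its $i$-th update, or $0$ if there was no such step. Set $\beta_0=1$. The chosen action attains the width, and $V^+-V^-$ never exceeds the width of a cell. Therefore, also for $n=0$,

$$w\le2\beta_n+2L\zeta+\sum_{i=1}^n\alpha_n^iw_i'.$$

Let $\theta(c)=\max\{\zeta,\ g(c)/(4H+4)\}$ and $\bar\beta=\beta_n\mathbf 1\{\beta_n>\theta(c)\}$. If $\beta_n\le\theta(c)$, Lemma A.1 gives $2\beta_n\le2\zeta+w/(H+1)$. Since $L\ge1$, in either case

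$$w\le\chi\Big(2\bar\beta+4L\zeta+\sum_{i=1}^n\alpha_n^iw_i'\Big).$$

Define $t_{H+1}=0$ and $t_h=\chi(4L\zeta+t_{h+1})$. This sequence is decreasing, and $t_1\le4eHL\zeta\le11HL\zeta$. Call $y=(w-t_h)_+$ the excess of the visit. Let $y_i'$ be the excess of the visit that defines $w_i'$, or $0$ if there is none. Since $w_i'\le y_i'+t_{h+1}$,

$$y\le\chi\Big(2\bar\beta+\sum_{i=1}^n\alpha_n^iy_i'\Big).$$

Let $W_h$ be the total excess of all open visits at steps $h,\dots,H$. Let $\Sigma$ be the sum of $\bar\beta$ over all open visits. Each open visit is the next open step of at most one other. Each counter value occurs at most once for a given $(c,a)$. The last identity in (3) thus yields

$$W_h\le2\chi\Sigma+\chi^2W_{h+1},\qquad W_{H+1}=0.$$

It follows that $\sum_kZ_k\le W_1\le2e^2H\Sigma$. Finally, summing $\beta_n$ over the $n$ with $\beta_n>\theta(c)$ gives

$$\Sigma\le|\mathcal A|\sum_c\Big(1+\frac{8H^3\iota}{\theta(c)}\Big).$$

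The claim follows because $\max\{\zeta,g(c)\}/(4H+4)\le\theta(c)\le1$. □

#### A.3.3. Proof of Theorem 4.2

Put $\epsilon=N^{-2}$. Bounded values of $T$ are absorbed in $C$. We may therefore assume that $1/(2N)\le\rho$ and, in case (ii), that $8qHt/\sigma\le\rho$. Note that $\iota\le C\log T$.

**The score of a good grid point.** Let $\omega^\circ\in\mathcal G$ be nearest to $\omega^*$, so that $\omega^\circ\in[\rho,1-\rho]^q$. Apply Assumption 4.1(c) at $\omega^*$, with an optimal policy and $u=\omega^\circ-\omega^*$. The return at $\omega^*-u$ is at most $J^*$, so

$$J^*-J^*_{\omega^\circ}\le L|u|^2\le Lq\epsilon/4.$$

Consider a valid episode with $\omega_k=\omega^\circ$. In case (i), we have $t\le C\epsilon$, and we apply (1) and (4). In case (ii), we have $t^2\le C\epsilon$, and we apply Corollary 4.1 and (4). Both give

$$\mathbb E[Y_k\mid\text{past}]=J_{\pi_k,\omega^\circ}+8\,\mathbb E[Z_k\mid\text{past}]\ge J^*-C\epsilon.\tag{5}$$

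**The good event.** By the Azuma–Hoeffding inequality, each of the following statements fails with probability at most $Te^{-2\iota}$.

- For all $n$, the sum of the first $n$ scores of $\omega^\circ$ is at least the sum of their conditional means minus $9H\sqrt{\iota n}$.
- For all $m\le T$, $\sum_{k\le m}R_k\le mJ^*+\sqrt{\iota T}$.

With probability at least $1-1/T$, both hold and all episodes are valid. We work on this event. Let $\bar U_k\in[0,1]$ be the largest index at the start of episode $k$. It is nonincreasing in $k$. By (5), the index of $\omega^\circ$ never falls below $J^*-C\epsilon$, so

$$\bar U_k\ge J^*-C\epsilon.\tag{6}$$

**The certificates.** In case (i), Lemma A.2 gives $\sum_kZ_k\le C\iota K\zeta^{-d-1}=C\iota N^{2d+q+2}$. In case (ii), Lemma A.2 and Proposition 4.1 give $\sum_kZ_k\le C\iota N^{d+q}\log(2N)$. Also, $N^{q+4}\le CT$ in both cases, because $d\ge2$. The choice of $N$ therefore yields

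$$\sum_kZ_k\le CT\epsilon\log^2T,\qquad K+\sqrt{KT}\le CT\epsilon.\tag{7}$$

**The regret.** Fix $m\le T$. Suppose that $\omega$ is used $n_\omega\ge1$ times in the first $m$ episodes, the last time in episode $k_\omega$. At that time, its index is at least $\bar U_m-T\epsilon/k_\omega$. Its first $n_\omega-1$ scores therefore sum to at least

$$(n_\omega-1)\big(\bar U_m-T\epsilon/k_\omega\big)-9H\sqrt{\iota n_\omega}.$$

Sum over $\omega$. Scores are nonnegative, $\sum_\omega n_\omega/k_\omega\le\sum_{k\le m}1/k$, and $\sum_\omega\sqrt{n_\omega}\le\sqrt{KT}$. With (7), this gives

$$m\bar U_m-\sum_{k\le m}R_k\le K+T\epsilon(1+\log T)+9H\sqrt{\iota KT}+8\sum_kZ_k\le CT\epsilon\log^2T.\tag{8}$$

Take $m=T$ and use (6). The complement of the good event adds at most $1$ to the expectation. Hence $\mathrm{Reg}(T)\le CTN^{-2}\log^2T$, which proves both bounds.

**The number of changes.** By (8) and the upper bound on $\sum_{k\le m}R_k$,

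$$\bar U_m\le J^*+CT\epsilon(\log^2T)/m.$$

Together with (6), this shows that $\bar U_k$ decreases by at most $CT\epsilon(\log^2T)/m$ over the episodes in $[m,2m)$.

Suppose that the supervisor switches to $\omega$ at two times $k<k'$ in this range. It left $\omega$ at some time $k''$ between them. Indices never increase, and $\omega$ has the largest index at time $k'$. Thus

$$\bar U_{k'}<\bar U_{k''}-T\epsilon/k''\le\bar U_k-T\epsilon/(2m).$$

Each configuration is therefore entered at most $C\log^2T$ times in $[m,2m)$. Summing over the $K$ configurations and over $m=1,2,4,\dots$ completes the proof. □

**Remark A.1.** Take $\mathcal G=\{\omega_0\}$ and $1/\zeta=\lceil T^{1/(d+2)}\rceil$. Then (1), (4) and Lemmas A.1 and A.2 give $\mathrm{Reg}_{\omega_0}(T)\le C(T\zeta+\iota\zeta^{-d-1})\le CT^{(d+1)/(d+2)}\log T$.

### A.4. Proofs of Section 5

#### A.4.1. The instances

At the first step, the next state is $\mathbf 1=(1,\dots,1)$ with probability $f(s,a,\omega)$, and the origin otherwise. The reward is $s'_1/H$. At later steps, the state stays fixed, action $1$ pays $1/H$, and the other actions pay nothing.

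Given an integer $n$, put $M=n^d$ and $\lambda=1/(16n)$. Let $z_1,\dots,z_M$ be the centers of the cubes of side $1/(2n)$ that tile $[0,\frac12]^d$, and let

$$\psi_i(s)=(1-4n\|s-z_i\|_\infty)_+.$$

The distribution $\mu$ gives mass $m/M$ to each $z_i$ and mass $1-m$ to $\mathbf 1$.

Let $\omega'$ denote the last $r$ coordinates of $\omega$. If $r\ge1$, partition $[\frac14,\frac34]^r$ into $N^r$ cubes $\Omega_j$ of side $1/(2N)$, with centers $o_j$, and set

$$\phi_j(\omega)=\big(1-16N^2|\omega'-o_j|^2\big)_+^2.$$

Any combination of the $\phi_j$ with coefficients in $[-1,1]$ has a gradient that is bounded by $8N$ and is $128N^2$-Lipschitz. If $r=0$, use the single function $\phi_1\equiv1$.

For unknown coefficients $x_{ij}\in[-1,1]$, define

$$b(\omega)=\frac12-\frac\kappa2\Big(\omega_1-\frac12\Big)^2,$$

$$\delta(s,\omega)=\frac\kappa{16}(\omega_1-y)-\frac14\Big(s_1-\frac12\Big)_++\lambda\sum_{i,j}x_{ij}\psi_i(s)\phi_j(\omega).$$

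Set $f=b$ for action $1$, $f=b+\delta$ for action $2$, and $f=0$ for all other actions. The parameters are as follows, with $\eta\in(0,1]$ defined in Section A.4.3.

| Part of Theorem 5.1 | $\kappa$ | $y$ | $r$ | $N$ | $n$ | $m$ |
|---|---|---|---|---|---|---|
| (i) | $0$ | – | $q$ | $\lceil(8T)^{1/(2d+q+4)}\rceil$ | $N^2$ | $1$ |
| (ii), $q\ge2$ | $1$ | $1/2$ | $q-1$ | $\lceil T^{1/(d+q+2)}\rceil$ | $N$ | $\eta\lambda$ |
| (ii), $q=1$ | $1$ | $1/2$ | $0$ | – | $\lceil T^{1/(d+3)}\rceil$ | $\lambda$ |
| (iii) | $1$ | $(\omega_0)_1$ | $0$ | – | $\lceil T^{1/(d+2)}\rceil$ | $1$ |

We have $b\in[\frac38,\frac12]$, $|\delta|\le\frac14$ and $\delta(\mathbf 1,\omega)<0$. Thus $HJ^*_\omega=H-1+F(\omega)$, where

$$F(\omega)=b(\omega)+\frac mM\sum_i\delta(z_i,\omega)_+.$$

When $\kappa=1$, the $\phi_j$ do not depend on $\omega_1$. In that case, let $\bar\omega$ be $\omega$ with its first coordinate replaced by $\frac12$, and let $u=|\omega_1-\frac12|$. Then

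$$F(\omega)\le F(\bar\omega)-\frac{u^2}2+\frac{mu}{16}\le F(\bar\omega)+\frac{m^2}{512}.\tag{9}$$

**Lemma A.3.** *For the constants of Theorem 5.1, all these instances are regular. Those with $\kappa=1$ are responsive.*

*Proof.* Values after the first step do not depend on the state, and $f$ is Lipschitz in $s$ with constant $\frac14+4n\lambda=\frac12$. This gives (a).

When $r\ge1$, the parameters satisfy $N\lambda\le\frac1{16}$ and $m\lambda N^2\le\frac1{16}$. Hence $|\nabla_\omega f|\le\frac12+\frac1{16}+8N\lambda\le2$. For a fixed policy, the gradient of $HJ_{\pi,\omega}$ is Lipschitz with constant $1+128m\lambda N^2\le9$. When $r=0$, the terms containing $N$ are absent. This gives (b) and (c).

If $\kappa=1$, then (9) shows that every maximizer has $u\le\frac18$. If $r\ge1$, all the $\phi_j$ vanish outside $[\frac14,\frac34]^r$, and they also vanish at its corners. So some maximizer lies in $[\frac14,\frac34]^q$, which gives (d).

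Finally, let $\kappa=1$. At the first step, the two best actions are $1$ and $2$, and the gap is $|\delta|/H$. The function $\delta$ has slope $\frac1{16}$ in $\omega_1$. One of the directions $\pm e_1$ therefore satisfies Assumption 4.2, since $\sigma\le1/(16H)$. At later steps, the gap is $1/H\ge\sigma\rho$. □

#### A.4.2. Proof of Theorem 5.1 when $r=0$

Draw the $x_{i1}$ independently and uniformly from $\{-1,1\}$. Call an action *wrong* at $z_i$ unless it is action $2$ with $x_{i1}=1$, or action $1$ with $x_{i1}=-1$. We claim that, given the coefficients and the past, the expected regret of episode $k$ is at least

$$\frac{m\lambda}{2HM}\sum_i\pi_k(\text{wrong}\mid z_i).\tag{10}$$

In part (iii), this holds because $\delta(z_i,\omega_0)=\lambda x_{i1}$. In part (ii) with $u<8\lambda$, the number $\delta(z_i,\omega_k)$ has the sign of $x_{i1}$ and magnitude at least $\lambda/2$, which gives the claim. In part (ii) with $u\ge8\lambda$, inequality (9) shows that the configuration alone loses at least $\lambda^2/H=m\lambda/H$.

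Flipping $x_{i1}$ affects only the episodes that start at $z_i$. Their expected number is $Tm/M$. In each of them, it changes a Bernoulli parameter in $[\frac14,\frac34]$ by at most $2\lambda$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most

$$22\lambda^2Tm/M\le1/2,$$

where the inequality follows from the choice of $n$.

By Pinsker's inequality, the total variation distance is at most $\frac12$. Each probability in (10) is therefore at least $\frac14$ on average. The average regret over the instances is at least $Tm\lambda/(8H)$. This is of order $T^{(d+1)/(d+2)}$ in part (iii), and of order $T^{(d+1)/(d+3)}$ in part (ii) with $q=1$. □

#### A.4.3. Proof of Theorem 5.1 when $r\ge1$

We use the following result (Cai & Low, 2011, Lemma 1, with Bernstein's estimate quoted there). There is an absolute constant $c_0>0$ such that, for every even $\ell\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $\ell$ and

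$$\eta:=\int x_+\,d\nu_1-\int x_+\,d\nu_0\ge c_0/\ell.$$

The lemma is stated there for $|x|$, which is equivalent by symmetry. Take $\ell=2\lceil\log_2(16M)\rceil$, so that $\eta\ge C'/\log T$.

Under $\mathbb P_0$, draw all the $x_{ij}$ independently from $\nu_0$. Under $\mathbb P_j$, draw column $j$ from $\nu_1$ instead. Let $T_j$ be the number of episodes with $\omega_k'\in\Omega_j$.

**Missing $\Omega_j$ is costly under $\mathbb P_j$.** Put $a_l=M^{-1}\sum_i(x_{il})_+$. By Hoeffding's inequality, except with probability $N^re^{-M\eta^2/8}$,

$$a_j\ge a_l+\eta/2\qquad\text{for all }l\ne j.\tag{11}$$

Since $M\ge N^2$, the failure probability is at most $\frac18$ for large $T$.

At $\omega'=o_j$, with $\omega_1=\frac12$ if $\kappa=1$, we have $F=\frac12+m\lambda a_j$. If $\omega'\notin\Omega_j$, then

$$F(\omega)\le\frac12+m\lambda\max_{l\ne j}a_l+\frac{m\lambda\eta}{512}.$$

For $\kappa=0$ this is immediate. For $\kappa=1$ it follows from (9) and $m=\eta\lambda$. Hence, on the event (11), every episode outside $\Omega_j$ has

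$$J^*-J^*_{\omega_k}\ge\frac{m\lambda\eta}{4H}.\tag{12}$$

**A representation of the observations.** Give each pair $(i,j)$ a tape of signs. Conditionally on the coefficients, all signs are independent, and those on tape $(i,j)$ have mean $4\lambda x_{ij}$.

Whenever an episode starts at $z_i$ with $\omega'\in\Omega_j$, read the next sign $\xi$ from that tape. If action $2$ is played, move to $\mathbf 1$ with probability

$$b(\omega)+\frac\kappa{16}(\omega_1-y)+\frac{\phi_j(\omega)\,\xi}4.$$

This number lies in $[0,1]$, and its mean is $f(z_i,2,\omega)$. The interaction therefore has the correct law. It depends on the coefficients only through the tapes, however adaptively the configurations are chosen.

**Short tapes reveal almost nothing.** Let $n_0=(4\lambda)^{-2}=16n^2$. Under a prior $\nu$, the first $n_0$ signs of a tape have the following density with respect to the uniform law:

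$$\int\prod_{l=1}^{n_0}(1+4\lambda x\xi_l)\,d\nu(x)=\sum_{I\subseteq\{1,\dots,n_0\}}(4\lambda)^{|I|}\Big(\int x^{|I|}d\nu\Big)\prod_{l\in I}\xi_l.$$

By orthogonality and moment matching, the squared $L^2$ distance between the densities for $\nu_0$ and $\nu_1$ is at most

$$4\sum_{l>\ell}\binom{n_0}l(4\lambda)^{2l}\le4\sum_{l>\ell}\frac1{l!}\le8\cdot2^{-\ell}.$$

Their total variation distance is thus at most $\sqrt2\cdot2^{-\ell/2}\le1/(8M)$. For the $M$ truncated tapes of one column together, it is at most $\frac18$.

**The learner misses some cube.** Choose $j$ with $\mathbb E_0T_j\le T/N^r$, and put $T'=16T/N^r$. For large $T$, we have $T'\le T/2$. Let $\mathcal E$ be the event that $T_j\le T'$ and that no tape in column $j$ is read beyond position $n_0$.

Markov's inequality gives $\mathbb P_0(T_j>T')\le\frac1{16}$. The configuration is chosen before the initial state is drawn. So, among the first $\lfloor T'\rfloor$ episodes in $\Omega_j$, the number that start at $z_i$ is dominated by a binomial variable with mean at most $T'm/M$.

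In both rows of the table with $r\ge1$, we have $8Tm\le N^rn^{d+2}$. This mean is therefore at most $n_0/8$. By the Chernoff bound, the count exceeds $n_0$ with probability at most $2^{-n_0}$. For large $T$, $M2^{-n_0}\le\frac1{16}$, and so $\mathbb P_0(\mathcal E)\ge\frac78$.

The event $\mathcal E$ depends on column $j$ only through its truncated tapes, because the interaction can be stopped as soon as it would read further. All other randomness is independent of that column and has the same law under $\mathbb P_0$ and $\mathbb P_j$. Hence $\mathbb P_j(\mathcal E)\ge\frac34$.

With $\mathbb P_j$-probability at least $\frac58$, both $\mathcal E$ and (11) hold. In that case, (12) applies to at least $T/2$ episodes. The average regret under $\mathbb P_j$, and therefore the regret on some instance, is at least

$$\frac{Tm\lambda\eta}{16H}.$$

In part (i), this is at least $C'TN^{-2}/\log T$. In part (ii), it is at least $C'TN^{-2}/\log^2T$. Substituting the values of $N$ completes the proof. □
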